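# Subspace Exclusion and the Scarcity of Best Coset Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary linear coset code is called *best* for the binary erasure wiretap channel (BEWC) if, for a uniform message, it leaks the least among such codes of its size at every erasure probability. Best codes are shown to be scarce, whether leakage is measured by equivocation loss, $\chi^2$ divergence, total variation distance, or any other strictly increasing penalty on the number of leaked bits. For base codes of dimension $\kappa$, only $O(\kappa^{1/3}2^{7\kappa/9})$ of any $2^\kappa-1$ consecutive blocklengths can admit a best code. Every best code is within that many columns of a juxtaposition of simplex codes and at most one subspace exclusion code. Blocklengths below this bound are not restricted. For blocklengths of at least $\kappa2^\kappa$, the count falls to $O(\kappa^2)$. In each remaining residue class modulo $2^\kappa-1$, and at all sufficiently large blocklengths, equivocation loss and $\chi^2$ divergence have no common minimizer on an interval of erasure probabilities.

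## I. Introduction

Coset coding has been the standard method of securing a wiretap channel since the work of Wyner [1]. At finite blocklength, the designer must choose among many base codes, often without knowing the eavesdropper's erasure probability. This motivates the search for *best* codes, which are optimal for their size at all erasure probabilities at once [2], [3].

Hunn and Harrison [4] approached this search through subspace decomposition. They studied *subspace exclusion codes*, whose generator matrices contain every column outside a fixed subspace, and proved them optimal in $\chi^2$ divergence at every erasure probability. (Their argument covers competitors with distinct nonzero columns.) In dimension $\kappa$, these codes, also known as MacDonald codes, account for only $\kappa$ of the blocklengths below $2^\kappa$. One might expect them to be the simplest members of a family that fills the gaps.

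In this work, we ask the converse question: *must a best code resemble a subspace exclusion code?* Above a blocklength of roughly $2^{7\kappa/9}$, and apart from copies of the simplex code, it must. Most of the gaps therefore cannot be filled. For binary linear coset codes with uniform messages, we prove the following: 1) every best code is within $O(\kappa^{1/3}2^{7\kappa/9})$ columns of a juxtaposition of simplex codes and at most one subspace exclusion code, so an exponentially small fraction of blocklengths admit one; 2) for $n\ge\kappa2^\kappa$, only $O(\kappa^2)$ residues of $n$ modulo $2^\kappa-1$ can admit a best code; 3) in the other residue classes, for all sufficiently large $n$, minimizing $\chi^2$ divergence fails to minimize equivocation loss on an interval of erasure probabilities. The conditions in 1) and 2) are necessary conditions only. They do not decide existence for codes of fixed rate.

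The closest earlier work is that of Swain and Harrison [3], who raised the existence question, showed that best codes must maximize minimum distance, and identified classical families of best codes (see the account in [5]). Pathegama and Barg [5] showed that the universally optimal codes of Cohn and Zhao [6] minimize order-two Rényi leakage. We do not claim that individual sizes without a best code are new. We know of no earlier result that excludes almost all blocklengths.

Our starting point is to compare the two extreme channels, a method borrowed from network reliability [7], [8]. At one extreme, a code must minimize its number of dependent column triples, and the minimizers are known [9], [10]. The main step is to show that at almost every blocklength, all of these minimizers have smaller minimum distance than a code assembled from the maximal arcs of Denniston [11].

## II. Background

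### A. Coset Coding and Performance Metrics

Let $G$ be a full-rank $\kappa\times n$ binary matrix. A uniform message $M$ of $k=n-\kappa$ bits selects a coset of the row space of $G$, and a uniform element of that coset is sent. The legitimate receiver sees it without noise. The eavesdropper's observation $Z$ has each bit erased independently with probability $\epsilon$.

If $R$ is the set of revealed positions, then the number of leaked bits is [12]
$$
\ell_G(R)=|R|-\operatorname{rank}(G_R),
$$
and the message is uniform over $2^{k-\ell_G(R)}$ possibilities. A *penalty* is a strictly increasing real function $g$ on the nonnegative integers. It defines the metric
$$
l_g(G,\epsilon)=\sum_{R}(1-\epsilon)^{|R|}\epsilon^{n-|R|}\,g(\ell_G(R)). \tag{1}
$$
The penalties $\ell$, $2^\ell-1$, and $1-2^{-\ell}$ give the equivocation loss $I(M;Z)$, the $\chi^2$ divergence, and the total variation distance between $p_{MZ}$ and $p_Mp_Z$. The Rényi divergence of finite order $\alpha>0$, $\alpha\neq1$, is an increasing function of $l_g$ for $g(\ell)=2^{(\alpha-1)\ell}/(\alpha-1)$.

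A code is *optimal at* $\epsilon$ if it minimizes (1) among codes with the same $n$ and $\kappa$. It is *best* for $g$ if it is optimal at every $\epsilon\in(0,1)$. A code that is optimal for every fixed number of uniformly chosen revealed bits is also best, so our nonexistence results cover that setting too.

### B. Subspace Decomposition

Let $W=\mathbb F_2^\kappa$. For a subspace $S\subseteq W$, let $w(S)$ be the number of columns of $G$ outside $S$. By [4, Theorems 1 and 5], the equivocation loss and the $\chi^2$ divergence are
$$
l=n(1-\epsilon)-\kappa+\sum_{\delta=1}^{\kappa}K_\delta\sum_{\dim S=\kappa-\delta}\epsilon^{w(S)},\qquad K_\delta=\prod_{i=1}^{\delta-1}(1-2^i), \tag{2}
$$
$$
\lambda=(2-\epsilon)^n2^{-\kappa}\Big(1+\sum_{\dim S=\kappa-1}\theta(\epsilon)^{w(S)}\Big)-1,\qquad\theta(\epsilon)=\frac{\epsilon}{2-\epsilon}. \tag{3}
$$
As $S$ ranges over the hyperplanes, $w(S)$ ranges over the weights of the nonzero codewords.

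## III. Notation and Definitions

### A. Column Multisets

A matrix with columns in a binary vector space $V$ is specified by the multiplicities $Q_x$, $x\in V$. We identify a set with its indicator function and write $V^*=V\setminus\{0\}$. For a linear functional $a$ on $V$, define
$$
\hat Q(a)=\sum_xQ_x(-1)^{a(x)},\qquad\Delta_V(Q)=\max_{a\ne0}\hat Q(a).
$$
If $Q$ has size $n$, the codeword indexed by $a$ has weight $(n-\hat Q(a))/2$. The minimum distance $d$, taken to be zero for a rank-deficient matrix, therefore satisfies
$$
\Delta_V(Q)=n-2d.
$$

Let $T(Q)=\sum_{x+y+z=0}Q_xQ_yQ_z$, summed over ordered triples. Orthogonality of characters gives
$$
\sum_a\hat Q(a)=|V|Q_0,\qquad\sum_a\hat Q(a)^2=|V|\sum_xQ_x^2,\qquad\sum_a\hat Q(a)^3=|V|\,T(Q). \tag{4}
$$
The transforms of a set $B$ and its complement are opposite at every $a\neq0$, so
$$
T(B)+T(V\setminus B)=|V|^2-3|B|\,|V\setminus B|. \tag{5}
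$$
A *cap* is a set $Y$ with $T(Y)=0$. Any subset of the complement of a hyperplane is a cap.

### B. Blocklength Parameters

Every blocklength $n\ge\kappa$ has a unique expression
$$
n=s(2^\kappa-1)+(2^\kappa-2^u)+r,\qquad s\ge0,\quad1\le u\le\kappa,\quad0\le r<2^{u-1}. \tag{6}
$$
We also set
$$
j=2^{u-1}-r.
$$
For a subspace $U\subseteq W$, define
$$
E_U=s\,\mathbf 1_{W^*}+\mathbf 1_{W\setminus U}.
$$
This multiset consists of $s$ simplex codes and the subspace exclusion code of $U$, which is empty when $U=W$. Its size is $n-r$ when $\dim U=u$, and $n+j$ when $\dim U=u-1$. Thus $r$ and $j$ are the distances from $n$ to the two neighboring subspace exclusion lengths.

### C. Example

Take $\kappa=6$ and $n=45$, so that $(s,u,r,j)=(0,5,13,3)$. Start with the 48 vectors outside a four-dimensional subspace $H$, and delete three of them in either of two ways.

| Deleted columns | Dependent triples | Minimum distance |
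|---|---|---|
| Three vectors in one coset of $H$ | 208 | 21 |
| The nonzero vectors of a complement of $H$ | 210 | 22 |

The first code is better for $\epsilon$ near one, and the second is better for $\epsilon$ near zero. By Proposition 1 and Lemma 2(a) below, every code of this size that is optimal near one has minimum distance at most 21. Hence no code of this size is best for any penalty.

## IV. Analytical Results

We first state four supporting lemmas, whose proofs are in the appendices. We then determine the form of a best code and prove the principal results.

### A. Supporting Lemmas

The first lemma is known [9], [10]. A short proof is included for completeness.

**Lemma 1.** *Let $B$ be a set of $m$ binary vectors containing zero, and let $P$ be the least power of two with $P\ge m$. Then*
$$
m^2-T(B)\ge D(m):=(P-m)(2m-P).
$$
*Equality holds if and only if $B$ spans a subspace $U$ of size $P$ and $U\setminus B$ is a cap.*

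*Proof.* See Appendix A. ∎

The second lemma bounds the minimum distance of a cap. The containment in part (a) is a weak form of a theorem of Davydov and Tombak [13].

**Lemma 2.** *Let $Y$ be a cap of size $r<N/2$ in a space $U$ of size $N=2^u$. Write $j=N/2-r$ and $\Delta=\Delta_U(Y)$.*

*(a) If $r>N/3$, then $Y$ lies in the complement of a hyperplane, and $j\le\frac32\Delta^2$. If also $j<u$, then $\Delta\ge j$.*

*(b) If $r\le N/3$, then $r\le\max\{6\Delta(\Delta+1),\,(2N^2\Delta)^{1/3}\}$.*

*In both cases $\Delta\ge0$.*

*Proof.* See Appendix B. ∎

The third lemma supplies the competing codes.

**Lemma 3.** *Let $\dim U=u\geq1$ and $0\le r<2^{u-1}$. There is a multiset $Y'$ of size $r$ in $U$ with*
$$
\Delta_U(Y')\le\tfrac92\,u\,2^{u/3}.
$$

*Proof.* See Appendix C. ∎

The last lemma is a simple case of the linear programming bounds just outside the Plotkin range [14].

**Lemma 4.** *Let $Q$ be a multiset of size $\rho$ in $V=\mathbb F_2^v$. If $\Delta_V(Q)\le c$, where $c\ge1$ and $\rho\ge2c^2$, then $2^v\le8c\rho$.*

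*Proof.* See Appendix D. ∎

### B. Form of a Best Code

The second assertion below is the minimum distance condition of [3], here for an arbitrary penalty.

**Proposition 1.** *Fix a penalty, and let $G$ have column multiset $Q$ and parameters (6). If $G$ is optimal along a sequence $\epsilon\to1$, then*
$$
Q=E_U+\mathbf 1_Y, \tag{7}
$$
*where $\dim U=u$ and $Y\subseteq U$ is a cap of size $r$. If $G$ is optimal along a sequence $\epsilon\to0$, then $Q$ minimizes $\Delta_W$ among all multisets of size $n$.*

*Proof.* We may compare $G$ with rank-deficient matrices as well. Enlarging the row space of such a matrix to dimension $\kappa$ does not increase any $\ell(R)$.

Subtract a constant so that $g(0)=0$, and put
$$
\Sigma_\mu=\sum_{|R|=\mu}g(\ell_G(R)).
$$
By (1), optimality along $\epsilon\to1$ means that $G$ minimizes $(\Sigma_1,\Sigma_2,\Sigma_3)$ lexicographically.

Since $\Sigma_1=g(1)Q_0$, there is no zero column. Then $\Sigma_2=g(1)\sum_x\binom{Q_x}{2}$, which is least exactly when the multiplicities of the nonzero vectors differ by at most one. Thus
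$$
Q=s\mathbf 1_{W^*}+\mathbf 1_A,\qquad A\subseteq W^*,\quad|A|=2^\kappa-2^u+r.
$$

Among such multisets, triples containing equal columns make a fixed contribution to $\Sigma_3$. The remaining contribution is $g(1)\sum Q_xQ_yQ_z$, summed over the *lines*, that is, the sets of three nonzero vectors with sum zero. Each point lies on $2^{\kappa-1}-1$ lines, and each pair lies on one. Therefore
$$
\sum_{\text{lines}}Q_xQ_yQ_z=s^3\,\#\{\text{lines}\}+s^2(2^{\kappa-1}-1)|A|+s\binom{|A|}{2}+\frac{T(A)}6 .
$$
Hence $A$ minimizes $T$. By (5), its complement $B$ maximizes $T$ among sets of size $2^u-r$ containing zero. Equality in Lemma 1 is attainable because $r<2^{u-1}$, and its equality case gives (7).

For the second assertion, suppose that $G$ has minimum distance $d$ and that $G'$ has a larger one. Erasing fewer than $d$ columns leaves both matrices with rank $\kappa$. Erasing exactly $d$ columns always leaves $G'$ with rank $\kappa$, but lowers the rank of $G$ for at least one pattern. Since $g$ is strictly increasing,
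$$
l_g(G,\epsilon)-l_g(G',\epsilon)=\gamma\,\epsilon^d+O(\epsilon^{d+1})
$$
for some $\gamma>0$. Thus $G$ is not optimal for small $\epsilon$. ∎

We will also use the following identity, valid for $\dim U=u$ and every multiset $Y'$ of size $r$ in $U$:
$$
\Delta_W(E_U+Y')=\Delta_U(Y')-s. \tag{8}
$$
To see this, take $a\ne0$. If $a$ does not vanish on $U$, the transform of $E_U+Y'$ at $a$ is $\hat Y'(a|_U)-s$, which is at least $-r-s$. If $a$ vanishes on $U$, the transform is $r-2^u-s$, which is smaller.

### C. Scarcity of Best Codes

**Theorem 1.** *Suppose that a code with parameters (6) is best for some penalty.*

*(a) If $r>2^u/3$, the code is obtained by deleting $j$ columns from some $E_H$ with $\dim H=u-1$, and*
$$
j\le31\,u^2\,2^{2u/3}.
$$

*(b) If $r\le2^u/3$, the code is obtained by adding $r$ columns to some $E_U$ with $\dim U=u$, and*
$$
r\le\max\big\{150\,u^2\,2^{2u/3},\ (9u)^{1/3}\,2^{7u/9}\big\}.
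$$

*Consequently, in dimension $\kappa$, at most $O(\kappa^{1/3}2^{7\kappa/9})$ of any $2^\kappa-1$ consecutive blocklengths admit a code that is best for some penalty. The implied constant is absolute.*

*Proof.* By Proposition 1, the code has the form $E_U+\mathbf 1_Y$ and minimizes $\Delta_W$. Compare it with $E_U+Y'$, where $Y'$ is given by Lemma 3. Equation (8) yields
$$
\Delta:=\Delta_U(Y)\le\tfrac92\,u\,2^{u/3}.
$$

In case (a), Lemma 2(a) places $Y$ inside $U\setminus H$ for a hyperplane $H$ of $U$. The code is therefore $E_H$ with $j$ columns deleted, and $j\le\frac32\Delta^2\le31u^22^{2u/3}$.

In case (b), the bound follows from Lemma 2(b), because
$$
6\Delta(\Delta+1)\le6\big(\Delta+\tfrac12\big)^2\le150\,u^22^{2u/3},\qquad2\cdot4^u\Delta\le9u\,2^{7u/3}.
$$

Finally, the pairs $(u,r)$ correspond bijectively to the residues of $n$ modulo $2^\kappa-1$. Summing the two bounds over $1\le u\le\kappa$ gives the stated count. ∎

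For the two metrics studied in [4], the conflict does not require a small erasure probability.

**Corollary 1.1.** *Measure leakage by equivocation loss or by $\chi^2$ divergence. For $n$ outside $O(\kappa^{1/3}2^{7\kappa/9})$ residue classes modulo $2^\kappa-1$, a code that is optimal along a sequence $\epsilon\to1$ is not optimal at any $\epsilon\in(0,1-2^{-\kappa/3}]$.*

*Proof.* The code-dependent part of the equivocation loss is the expectation of $c=\kappa-\operatorname{rank}(G_R)$. Exactly $2^c-1$ nonzero codewords vanish on $R$, and $c\le2^c-1$. Hence this expectation lies between $\epsilon^d$ and $2^\kappa\epsilon^d$. The sum in (3) obeys the same bounds with $\theta(\epsilon)\le\epsilon$ in place of $\epsilon$.

For either metric, a code that is optimal at $\epsilon$ therefore has minimum distance within $\kappa/\log_2(1/\epsilon)\le\kappa2^{\kappa/3}$ of the largest possible. If it also has the form (7), then (8) and Lemma 3 give $\Delta_U(Y)\le7\kappa2^{\kappa/3}$. By Lemma 2, each $u$ then permits
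$$
O\big(\kappa^22^{2\kappa/3}+\kappa^{1/3}2^{\kappa/9}2^{2u/3}\big)
$$
values of $r$. Summing over $u$ completes the proof. ∎

### D. Long Codes and Small Excluded Subspaces

When there is room to exclude several subspaces at once, the construction of Solomon and Stiffler [15] gives stronger competitors. The permitted ranges then become much shorter.

**Theorem 2.** *There is an absolute constant $u_0$ with the following property. Suppose that $s\ge u$ or $2u\le\kappa$, and that a code with parameters (6) is best for some penalty. Then:*

*(a) $j$ does not satisfy $3\le j<\min\{u,2^u/6\}$;*

*(b) if $u\ge u_0$, then $r\le u+2$ or $j\le2$.*

*In particular, for $n\ge\kappa2^\kappa$, best codes can exist in at most $\kappa^2/2+O(\kappa)$ residue classes modulo $2^\kappa-1$.*

*Proof.* Write the code as in (7), and put $\Delta=\Delta_U(Y)$. Let $\omega(x)$ be the number of ones in the binary expansion of $x$. We first show that for every integer $c$ with $0\le c\le r$,
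$$
\omega(2^u-r+c)\le c+1\quad\Longrightarrow\quad\Delta\le c. \tag{9}
$$

Expand $2^u-r+c=\sum_{i=1}^t2^{u_i}$ in binary, so that $t\le u$ and each $u_i\le u$. Choose subspaces $U_i\subseteq W$ of dimension $u_i$, and set
$$
Q'=(s+1)\mathbf 1_{W^*}-\sum_{i=1}^t\mathbf 1_{U_i^*}+(c+1-t)\mathbf 1_{\{0\}}.
$$
If $s\ge u$, all these multiplicities are nonnegative. If $2u\le\kappa$, embed $\mathbb F_{2^u}^2$ in $W$ and place the $U_i$ inside distinct one-dimensional $\mathbb F_{2^u}$-subspaces. The sets $U_i^*$ are then disjoint, so the multiplicities are again nonnegative.

The size of $Q'$ is $n$. The transform of each $\mathbf 1_{U_i^*}$ is at least $-1$, so
$$
\Delta_W(Q')\le-(s+1)+t+(c+1-t)=c-s.
$$
Proposition 1 and (8) now give (9).

*The case $r>2^u/3$.* This is equivalent to $j<2^u/6$, and it implies $j<r$. Suppose that $j\ge3$. Since $2^u-r=2^{u-1}+j$ and $\omega$ is subadditive, (9) applies whenever $0\le c\le j$ and $\omega(j+c)\le c$.

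The choice $c=j-1$ qualifies, because $\omega(2j-1)=1+\omega(j-1)\le j-1$. Thus $\Delta<j$, and Lemma 2(a) forces $j\ge u$. This proves (a).

The choice $c=\lfloor\log_2j\rfloor+2$ also qualifies, because $c\le j$ and $j+c\le2j$ has at most $c$ binary digits. Lemma 2(a) then gives $j\le\frac32(\log_2j+2)^2$. Since $j\ge u$, this is impossible for large $u$.

*The case $r\le2^u/3$.* Suppose that $r\ge u+3$. Then $2^u-r+u-2<2^u-1$ has at most $u-1$ ones, so (9) gives $\Delta\le u-2$. The columns in $Y$ therefore generate an $[r,u,e]$ code with $e=(r-\Delta)/2$, where
$$
e\ge3,\qquad r-u\le2e-2.
$$
Let $\tau=\lfloor(e-1)/2\rfloor\ge1$. The Hamming bound gives
$$
(u/\tau)^\tau\le\binom r\tau\le2^{r-u}\le2^{4\tau+2}\le64^\tau,
$$
and so $e>2\tau\ge u/32$.

Put $v=\min\{u,\lfloor\sqrt e\rfloor\}$. Shorten the code on $u-v$ information positions, and pad it with zero columns to length $2e+v$. The result has dimension $v$ and minimum distance at least $e$. Since $e\geq v^2$, Lemma 4 applies with $c=v$ and gives
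$$
2^v\le8v(2e+v). \tag{10}
$$
If $v=u$, then (10) and $e\le r$ contradict Theorem 1(b) for large $u$. If $v<u$, then $e<(v+1)^2$, so (10) bounds $v$ by an absolute constant. This contradicts $e>u/32$ for large $u$, and (b) follows.

When $n\ge\kappa2^\kappa$, we have $s\ge u$. Each $u\ge u_0$ then permits at most $u+5$ residues, and the smaller values of $u$ permit boundedly many in total. ∎

### E. $\chi^2$ Divergence Versus Equivocation Loss

The hyperplane terms of (2) and (3) are the same weight enumerator, evaluated at the two different points $\epsilon$ and $\theta(\epsilon)$. When the minimizing enumerator varies with the point of evaluation, the two metrics eventually select different codes.

**Theorem 3.** *Fix $\kappa\ge2$ and $0\le\rho<2^\kappa-1$, and let $n_s=s(2^\kappa-1)+\rho$. Suppose that for infinitely many $s$, no code of length $n_s$ is best for the $\chi^2$ divergence. Then there are an $s_0$ and an interval $I\subset(0,1)$ of positive length such that, for all $s\ge s_0$ and $\epsilon\in I$, no code of length $n_s$ is optimal at $\epsilon$ for both $\chi^2$ divergence and equivocation loss.*

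By Theorem 2, the hypothesis holds for all but $O(\kappa^2)$ values of $\rho$. By Theorem 2(a), it holds, for example, for $\kappa=5$ and $\rho=13$.

*Proof.* By (3), a $\chi^2$-optimal code has no zero column. Its multiset is therefore $s\mathbf 1_{W^*}+h$, where $h$ belongs to the set $\mathcal H$ of integer-valued functions on $W^*$ with sum $\rho$. Conversely, each $h\in\mathcal H$ defines a full-rank code once $s$ is large. Put
$$
w_h(a)=\sum_{x:\,a(x)=1}h(x),\qquad F_h(z)=\sum_{a\ne0}z^{w_h(a)}.
$$
The nonzero codeword weights are $s2^{\kappa-1}+w_h(a)$. Minimizing $\chi^2$ divergence thus amounts to minimizing $F_h(\theta(\epsilon))$ over the feasible $h$.

A subspace of codimension at least two omits at least $3\cdot2^{\kappa-2}$ nonzero vectors. For fixed $h$, equation (2) therefore gives
$$
l=n_s(1-\epsilon)-\kappa+\epsilon^{s2^{\kappa-1}}\Big(F_h(\epsilon)+O\big(\epsilon^{s2^{\kappa-2}}\big)\Big) \tag{11}
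$$
as $s\to\infty$, uniformly on compact subsets of $(0,1)$.

For each $z_1<1$, only finitely many $h$ satisfy $F_h(z)\le2^\kappa$ anywhere in $(0,z_1]$. Indeed, this inequality bounds every $w_h(a)$ from below. The $w_h(a)$ have the fixed sum $2^{\kappa-1}\rho$, and they determine $h$ by Fourier inversion. Any nonnegative $h$ has $F_h<2^\kappa$, so all minimizers on $(0,z_1]$ lie in this finite set.

It follows that one Laurent polynomial $F_*$ is strictly smallest among the distinct $F_h$ for all sufficiently small $z$. Let $\mathcal A\subseteq(0,1)$ be the set where $F_*$ is strictly smallest, and let $\mathcal B$ be the set where some $F_h$ is smaller than $F_*$. Both sets are open. Their union omits only countably many points, since distinct Laurent polynomials agree at finitely many points. Also, $\mathcal B$ is nonempty, as otherwise $F_*$ would give a best code for every large $s$.

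The map $\theta$ is a homeomorphism of $(0,1)$ whose iterates tend to zero. Choose a point of $\mathcal B$ whose forward orbit avoids the countable omitted set. This orbit eventually enters $\mathcal A$, so it contains a point $\epsilon_0\in\mathcal B$ with $\theta(\epsilon_0)\in\mathcal A$. By continuity, there are a compact interval $I$ around $\epsilon_0$, an $h'\in\mathcal H$, and an $\eta>0$ such that
$$
\theta(I)\subseteq\mathcal A,\qquad F_{h'}\le F_*-\eta\ \text{ on }I.
$$
For large $s$ and $\epsilon\in I$, every $\chi^2$-optimal code has $F_h=F_*$, and there are only finitely many such $h$. By (11), the code defined by $h'$ has smaller equivocation loss than each of them once $s$ is large enough. ∎

### F. Short Messages and Universally Optimal Codes

The results also apply when the message is short. For equivocation loss, the duality used here is known [2].

**Corollary 2.** *(a) For equivocation loss, $\chi^2$ divergence, total variation distance, and Rényi divergence of finite positive order, Theorems 1 and 2 also hold with the message length $k\geq1$ in place of $\kappa$ and a parity-check matrix in place of $G$.*

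*(b) Every binary linear code that is universally optimal in the sense of [6] is best for the $\chi^2$ divergence, so Theorems 1 and 2 apply to it.*

*Proof.* Let $G^\perp$ be a parity-check matrix, and let $\bar R$ be the complement of $R$. The dual rank formula gives
$$
\ell_G(R)=|R|-\kappa+\ell_{G^\perp}(\bar R).
$$
Thus the equivocation loss of $G$ at $\epsilon$ and that of $G^\perp$ at $1-\epsilon$ differ by a quantity independent of the code. Similarly, for $\beta>0$, the expectation of $\beta^{\ell_G}$ at $\epsilon$ is a positive, code-independent multiple of the expectation of $\beta^{\ell_{G^\perp}}$ at erasure probability
$$
\frac{\beta(1-\epsilon)}{\epsilon+\beta(1-\epsilon)}.
$$
Both changes of parameter are bijections of $(0,1)$, so $G$ is best exactly when $G^\perp$ is. This proves (a).

A universally optimal code minimizes the energy of every completely monotonic function of Hamming distance, including $w\mapsto\theta^w$ for $0<\theta<1$. Part (b) follows from (3). ∎

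## V. Conclusion

Subspace exclusion codes cannot be extended to a family of best codes covering most blocklengths. In large dimension, the demands of a weak eavesdropper and a strong eavesdropper are incompatible except near the subspace exclusion lengths. Elsewhere, an optimal design must depend on the erasure probability. For sufficiently long codes, it must sometimes depend on the metric as well.

Two questions remain. We have not shown that every length permitted by Theorem 2(b) admits a best code. We also do not know whether the exponent $7/9$ in Theorem 1 can be lowered.

## Appendix A: Proof of Lemma 1

We use induction on $m$. Let $V$ be the span of $B$. If $|V|=P$, which includes the case $m=1$, then (5) gives
$$
m^2-T(B)=D(m)+T(V\setminus B),
$$
and the lemma follows. It remains to rule out $|V|\ge2P$ together with $m^2-T(B)\le D(m)$.

Choose a hyperplane of $V$ containing as much of $B$ as possible. Let $B_0$ and $B_1$ be the parts of $B$ inside and outside it, with sizes $b_0$ and $b_1\ge1$. By (4),
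$$
|V|\big(m^2-T(B)\big)=\sum_{a\ne0}\hat B(a)^2\big(m-\hat B(a)\big)\ge2b_1\,m(|V|-m).
$$
Since $D(m)\le P^2/8$ and $m(2P-m)\ge3P^2/4$, this yields
$$
2b_1\le\frac{2P\,D(m)}{m(2P-m)}\le\frac P3 .
$$
Hence $b_1\le P/6$ and $b_0>P/3$.

A triple with sum zero has either zero or two entries in $B_1$. Therefore $T(B)\le T(B_0)+3b_1^2$, with equality only if $B_1+B_1\subseteq B_0$. By the induction hypothesis,
$$
m^2-T(B)-D(m)\ge D(b_0)+2b_1(b_0-b_1)-D(m)=
\begin{cases}
3b_1(2b_0-P),&b_0\ge P/2,\\
3(P-2b_0)(P/4-b_1),&b_0<P/2.
\end{cases}
$$
The right side is positive unless $b_0=P/2$. In that case equality must hold throughout. Then $T(B_0)=b_0^2$, so $B_0$ is a subspace, and $B_1$ lies in one of its cosets. This gives $|V|=P$, a contradiction. ∎

## Appendix B: Proof of Lemma 2

The case $r=0$ is trivial, so let $r\ge1$. Since $0\notin Y$, equation (4) gives $\sum_{a\ne0}\hat Y(a)=-r>-(N-1)$. The transform is integer-valued, so $\Delta\ge0$.

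Let $\xi$ minimize $\hat Y$, and write $\hat Y(\xi)=-A$. Because $T(Y)=0$,
$$
r^3=-\sum_{a\ne0}\hat Y(a)^3\le A(Nr-r^2),\qquad\text{so}\qquad A\ge\frac{r^2}{N-r}. \tag{12}
$$
In particular, $A>0$ and $\xi\ne0$.

We need two further inequalities. The first is a Fourier form of the Schur product argument used to bound second eigenvalues of graphs [16]. Orthogonality gives
$$
\sum_a\big(\Delta-\hat Y(a)\big)\big(\Delta-\hat Y(a+\xi)\big)=N\Delta^2-NA.
$$
The terms with $a\notin\{0,\xi\}$ are nonnegative, and the other two sum to $2(\Delta-r)(\Delta+A)$. Rearranging,
$$
A(N-2r)\le N\Delta^2+2\Delta(r-A). \tag{13}
$$

The second uses the cap property again:
$$
\sum_a\hat Y(a)^2\,\hat Y(a+\xi)=N\sum_{\substack{x,y,z\in Y\\x+y+z=0}}(-1)^{\xi(z)}=0.
$$
The terms $a=0$ and $a=\xi$ sum to $-rA(r-A)$. The remaining terms sum to at most $\Delta Nr$. Hence
$$
A(r-A)\le N\Delta. \tag{14}
$$

*Part (b).* If $A\ge r/2$, then (13) gives $rN/6\le N\Delta^2+N\Delta$, so $r\le6\Delta(\Delta+1)$. If $A<r/2$, then (12) and (14) give $r^3\le2N^2\Delta$.

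*Part (a).* Let $H=\ker\xi$. By (12), the number of points of $Y$ outside $H$ is
$$
\frac{r+A}2\ge\frac{rN}{2(N-r)}>\frac N4 .
$$
If some $x$ belonged to $Y\cap H$, then $U\setminus H$ would split into $N/4$ pairs $\{y,y+x\}$, each containing at most one point of $Y$. This is impossible, so $Y\subseteq U\setminus H$ and $A=r$. Now (13) gives $2rj\le N\Delta^2$, and therefore $j\le\frac32\Delta^2$.

Finally, let $J=(U\setminus H)\setminus Y$, which has size $j\geq1$. The functionals equal to one throughout $J$ form an affine space that contains $\xi$ and has dimension at least $u-j$. If $j<u$, it contains some $a\notin\{0,\xi\}$. The transform of $U\setminus H$ vanishes at this $a$, so $\hat Y(a)=-\hat J(a)=j$. ∎

## Appendix C: Proof of Lemma 3

We recall Denniston's arcs [11] and the associated two-weight codes [17]. Let $v=\lceil u/3\rceil$, $\sigma=2^v$, and $\mathbb F=\mathbb F_\sigma$. Choose $\alpha\in\mathbb F$ of absolute trace one, so that $\phi(x,y)=x^2+xy+\alpha y^2$ vanishes only at the origin.

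For $1\le i\le v$, let $A_i$ be an additive subgroup of $\mathbb F$ of size $2^i$, and put
$$
\mathcal K_i=\{p\in\mathbb F^2:\phi(p)\in A_i\}.
$$
Every affine line meets $\mathcal K_i$ in either zero or $2^i$ points. To verify this, write
$$
\phi(p_0+tp_1)=\phi(p_0)+t\det(p_0,p_1)+t^2\phi(p_1),\qquad p_1\neq0.
$$
If the determinant is zero, this is a bijective function of $t$. Otherwise it maps two-to-one onto a coset of an index-two additive subgroup. In that case the line misses the origin, so the coset omits zero, and it meets $A_i$ in either zero or $2^{i-1}$ elements. Counting along the $\sigma+1$ lines through the origin gives
$$
|\mathcal K_i|=1+(2^i-1)(\sigma+1).
$$

Define
$$
C_i=\{t(x,y,1):t\in\mathbb F\setminus\{0\},\ (x,y)\in\mathcal K_i\}\subseteq\mathbb F^3,
$$
which has size $m_i=(\sigma-1)|\mathcal K_i|$. Every nonzero binary functional on $\mathbb F^3$ has the form $\operatorname{Tr}\circ L$ for a nonzero $\mathbb F$-linear form $L$. Summing first over $t$ gives
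$$
\hat C_i(\operatorname{Tr}\circ L)=\sigma\,\big|\{(x,y)\in\mathcal K_i:L(x,y,1)=0\}\big|-|\mathcal K_i|\le\sigma2^i-|\mathcal K_i|=\sigma-2^i.
$$
Map $C_i$ into $U$ by a surjective binary linear map, keeping multiplicities. Nonzero functionals pull back to nonzero functionals, so the image is a multiset of size $m_i$ with $\Delta_U\le\sigma$.

The sizes satisfy
$$
m_1<2\sigma^2,\qquad m_{i+1}=2m_i+\sigma(\sigma-1)<3m_i,\qquad m_v=(\sigma-1)\sigma^2\ge2^{u-1}>r.
$$
Take these multisets greedily, from $i=v-1$ down to $i=1$, without exceeding total size $r$. Each is used at most twice, and the unfilled size $\rho$ is less than $2\sigma^2$.

Fill the remainder with $\rho$ independent uniform vectors of $U$. By Hoeffding's inequality, the transform of this part at a given $a\neq0$ exceeds $\sqrt{2\rho u\ln2}$ with probability at most $2^{-u}$. Some choice therefore has $\Delta_U\le2\sigma\sqrt u$. Since $\Delta_U$ is subadditive and $\sigma\le2^{(u+2)/3}$, the resulting multiset satisfies
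$$
\Delta_U(Y')\le2(v-1)\sigma+2\sigma\sqrt u\le\tfrac83u\sigma\le\tfrac92\,u\,2^{u/3}.\qquad∎
$$

## Appendix D: Proof of Lemma 4

Put $b=\rho/c$, so that $2c\le b\le\rho$, and consider
$$
p(x)=(x-c)(x+b)^2=x^3+(2b-c)x^2+(b^2-2bc)x-cb^2.
$$
All its nonconstant coefficients are nonnegative. By (4), the averages of $\hat Q$ and $\hat Q^3$ are nonnegative, and the average of $\hat Q^2$ is at least $\rho$. Thus
$$
2^{-v}\sum_ap\big(\hat Q(a)\big)\ge(2b-c)\rho-cb^2=\frac{\rho^2}c-c\rho\ge\frac{\rho^2}{2c}.
$$
Every term with $a\ne0$ is nonpositive, and the term with $a=0$ is at most $4\rho^3$. Hence $2^v\le8c\rho$. ∎
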